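\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\n}{\mathsf{n}}
\newcommand{\tg}{\mathsf{t}}
\newcommand{\muc}{\mu_{\mathrm c}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\Sgn}{Sgn}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{A Sharp Friction Threshold for Unique Motions of Light-Limbed Robots with Analytic Data and Plastic Impacts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rigid body models with Coulomb friction can assign several motions to one initial state. Hybrid models of legged robots have avoided this by restricting the friction law and assuming that the contact mode is always well defined. This paper determines how much friction a robot with light limbs can have before its motion ceases to be unique. The setting is an analytic mechanism with Moreau's plastic impact law, one frictional point foot per limb, stance limbs uniformly away from kinematic singularities, and uniformly independent frictionless contacts on the body. The full Coulomb law is used, in the plane or in space. Each limb has a critical friction coefficient, given by an explicit formula in its own inertia and Jacobian. If every foot is below its critical value and the limbs are sufficiently light, then each initial state has exactly one motion with velocity of locally bounded variation, and this motion continues through Zeno times. The bound on limb mass is not computed, but it does not depend on the applied forces or the initial state. If one foot is above its critical value, uniqueness fails for some force and initial state. For a single contact no lightness is needed. In particular, Painlev\'e's rod in three dimensions is deterministic under all analytic forces exactly when $\mu<4/3$.
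\end{abstract}

\section{Introduction}

Formal reasoning about a robot's behavior starts from a model that predicts one motion from each initial state. For rigid bodies with Coulomb friction this property can fail, as has been known since \citet{Painleve}. \citet{JBK} proposed to confine the difficulty by placing all frictional contacts on limbs of negligible mass and leaving the body frictionless. They obtained a deterministic and non-blocking hybrid system, at a price. A sliding foot in their model feels no friction and has no transition back to sticking. Persistence of contact modes and unique solvability of the complementarity problems are postulated (their Assumptions 4, 9, 10 and 12).

This paper asks when light limbs actually make frictional contact deterministic. The limbs are given a small positive mass, the friction law is left unrestricted, and nothing is assumed about the sequence of contact modes. The answer depends on one number per limb. Let $K$ be the inertia that the limb presents at its foot when the body is held still, written in normal and tangential blocks. Define $\muc(K)\in(0,\infty]$ by
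\begin{equation}\label{eq:muc}
\frac1{\muc(K)}:=\max_{|\sigma|=1}\frac{|K^{\n\tg}\sigma|}{\sigma^\top K^{\tg\tg}\sigma},
\end{equation}
where $\sigma$ ranges over sliding directions. In the plane this is the classical Painlev\'e coefficient. In space it can be smaller. It is at least $2\sqrt\chi/(\chi-1)$, where $\chi$ is the condition number of $K$. For example, a foot with $\mu=0.8$ is below the threshold on any terrain if $\chi\le8$.

Section~\ref{sec:model} states the model and treats the instantaneous contact problem. Section~\ref{sec:dyn} proves existence and uniqueness of motions. Section~\ref{sec:disc} gives examples and reviews the restrictions, and Section~\ref{sec:concl} concludes. Three longer proofs are in the Appendix.

\subsection{Contributions of the Paper}

All results assume analytic data and Moreau's plastic impact law (Assumptions~\ref{as:an} and~\ref{as:law}).

The central result, Theorem~\ref{th:local}, concerns a configuration with independent contacts at which each foot is below its own threshold and is weakly coupled, through the inertia tensor, to the other contacts. Frictionless contacts may be strongly coupled to one another. From such a configuration there is exactly one motion for each incoming velocity, and it begins with an interval of constant contact mode. Thus mode selection and persistence of contact become conclusions, and reverse chatter is excluded. The permitted coupling does not depend on the forces or the velocity. This allows the motion to be continued through Zeno times (Theorem~\ref{th:global}).

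Theorem~\ref{th:sharp} shows that uniqueness fails, for a suitable force and velocity, once a foot exceeds its threshold. Theorem~\ref{th:limbs} combines these results for robots with light, nonsingular limbs and one point foot per limb. Apart from the case of equality, it decides for which friction coefficients such a robot is deterministic under all analytic forces. Corollary~\ref{co:one} does the same for an arbitrary mechanism with one nondegenerate frictional contact.

The proof rests on two estimates for the total variation of the difference between two reactions (Lemmas~\ref{le:normal} and~\ref{le:tangent}). Their constants stay bounded as a contact approaches liftoff or the onset of slip, so they can be combined by a small gain argument.

\subsection{Reader's Guide}

Readers who want to check a particular robot need only \eqref{eq:muc} and Sections~\ref{sec:setup}, \ref{sec:limbs} and~\ref{sec:disc}. The origin of the threshold is explained in Sections~\ref{sec:coord} and~\ref{sec:comp}. The argument that reaches this threshold in three dimensions is in Appendix~\ref{app:tan}.

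\subsection{Relation to Prior Literature}

\subsubsection{Existence and Uniqueness}

\citet{Ballard} proved that frictionless systems with independent constraints have unique motions when the data are analytic, and showed that smooth data do not suffice. Uniqueness with Coulomb friction was proved for a point particle by \citet{BB} and for collections of interacting particles by \citet{CB}; see the survey of \citet{BC}. These are the closest earlier results. The inertia of a particle does not couple the normal and tangential directions, so the threshold \eqref{eq:muc} does not arise there. We follow the outline of these works, which is to construct one regular solution from a formal series and compare all others with it. The comparison estimates are different. For existence theorems obtained by time stepping, see \citet{MM} and \citet{Stewart}.

\subsubsection{Friction Paradoxes}

\citet{Trinkle} proved uniqueness of accelerations for independent contacts with small friction. Critical coefficients for one elastically supported point were studied by \citet{Klarbring} in the plane and by \citet{ChoBarber} in space; see also \citet{BI}. The instantaneous criterion behind \eqref{eq:muc} is of the same kind, and we claim no novelty for it. What is proved here is that it also governs whole motions.

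That implication is not automatic. \citet{NDC} found that with restitution, impacts can accumulate backward in time even outside the Painlev\'e regime. \citet{VO} found diverging sequences of plastic impacts near unambiguous equilibria of a body on two contacts. \citet{CV} take unique forward continuation as the first question of their review, and report only partial answers in three dimensions or with several contacts.

\subsubsection{Decoupled Limbs}

\citet{PB} showed that exactly decoupled limbs yield differentiable trajectory outcomes through intermittent contact. Our coupling hypothesis is an approximate form of inertial decoupling. It places no decoupling requirement on the applied forces.

\section{Modeling Assumptions}\label{sec:model}

\subsection{Setup and Notation}\label{sec:setup}

\begin{assumption}[Analytic Data]\label{as:an}
The configuration space $\Q$ is a connected real analytic manifold with an analytic positive definite inertia tensor $M$. The applied force $\Upsilon(t,q,\dot q)$, including gravity and feedback, is analytic. There are $m$ contacts with analytic gap functions $a_i$. Each contact is either frictionless or a \emph{foot}. A foot has a coefficient $\mu_i>0$ and a sliding velocity $A_i^\tg(q)\dot q\in\R^{d_i}$, where $d_i\in\{1,2\}$ and $A_i^\tg$ is analytic.
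\end{assumption}

A configuration is \emph{admissible} if all $a_i\ge0$, and contact $i$ is \emph{closed} if $a_i=0$. Let $A_i$ consist of the row $Da_i$ followed, for a foot, by $A_i^\tg$. Write $u_i=(u_i^\n,u_i^\tg):=A_i\dot q$. Tangential entries are absent for frictionless contacts. Let $\Sgn w=\{w/|w|\}$ for $w\ne0$, and let $\Sgn0$ be the closed unit ball.

We use the contact law of \citet{Moreau}.

\begin{assumption}[Plastic Impact and Coulomb Friction]\label{as:law}
A \emph{motion} on $[0,T)$ is an admissible locally Lipschitz curve $q$ whose velocity $\dot q$ is right continuous and of locally bounded variation, together with reaction measures $R_i$, such that in coordinates
\begin{equation}\label{eq:mot}
M\,d\dot q=(\Upsilon-\Gamma)\,dt+\sum_iA_i^\top dR_i,\qquad dR_i=(1,-\mu_i\sigma_i)\,dP_i.
\end{equation}
Here $\Gamma(q,\dot q)$ is the Coriolis term, $P_i\ge0$ is a Radon measure, $\sigma_i$ is a Borel function, and
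\[
a_i=0,\qquad u_i^\n=0,\qquad\sigma_i\in\Sgn u_i^\tg\qquad P_i\text{-almost everywhere}.
\]
The initial data are $q(0)$ and the incoming velocity $\dot q(0^-)$.
\end{assumption}

Atoms of $R$ are impacts, and the law is imposed on the velocity after impact. Sticking, sliding, liftoff and accumulations of events in either direction of time are all allowed. Two motions are equal if they have the same $q$ and $R$. The variation of a vector measure $\omega$ is written $|\omega|$, and $|\omega|(s,t]$ is its value on $(s,t]$.

\subsection{Friction and Coupling}

At an admissible configuration, stack the $A_i$ of the closed contacts into $A$ and put $G:=AM^{-1}A^\top$. Divide $G$ into blocks, one for each closed foot and one, labeled $0$, for all closed frictionless contacts together.

\begin{definition}\label{de:reg}
Let $\kappa\ge1$, $0<\vartheta<1$ and $c_0>0$. An admissible configuration is \emph{$(\kappa,\vartheta,c_0)$-regular} if:
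\begin{enumerate}
\item each diagonal block $G_{ii}$ is positive definite with condition number at most $\kappa$;
\item each closed foot has $\mu_i\le\vartheta\,\muc(G_{ii}^{-1})$;
\item $\|G_{ii}^{-1/2}G_{ij}G_{jj}^{-1/2}\|\le c_0$ for distinct blocks $i,j$.
\end{enumerate}
\end{definition}

Throughout, $C$ and $c$ denote positive constants that depend only on $m$, the $\mu_i$, $\kappa$ and $\vartheta$. The number $c_0$ is chosen small in terms of these same quantities. In particular $c_0<1/m$, so that $G$ is positive definite and $A$ has full row rank. Constants that may also depend on the system and on a fixed comparison curve are written $C'$.

\subsection{Contact Coordinates}\label{sec:coord}

Fix a configuration $q_0$ at which $A$ has full row rank, and discard the contacts that are open there. Multiplying the gaps and rows of a block by a positive constant only rescales its reaction. We may therefore suppose that each foot has
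\[
G_{ii}(q_0)=\begin{bmatrix}1&b^\top\\ b&\Sigma+bb^\top\end{bmatrix},
\]
with $\Sigma$ symmetric positive definite. The index of the foot is omitted from $b$, $\Sigma$ and $\mu$. For $K=G_{ii}^{-1}$ we have $K^{\tg\tg}=\Sigma^{-1}$ and $K^{\tg\n}=-\Sigma^{-1}b$. Hence
\begin{equation}\label{eq:nu}
\nu(\sigma):=\Sigma^{-1}(\sigma-\mu b)\quad\text{satisfies}\quad
\nu(\sigma)\cdot\sigma=\sigma^\top K^{\tg\tg}\sigma+\mu K^{\n\tg}\sigma.
\end{equation}
So $\mu<\muc$ exactly when $\nu(\sigma)\cdot\sigma>0$ for all unit $\sigma$. Taking $\sigma$ along $b$ shows that this implies $\mu|b|<1$.

Whenever $\mu|b|<1$, make the constant linear substitutions
\[
u_i\mapsto(u_i^\n,\ u_i^\tg-bu_i^\n),\qquad R_i\mapsto(R_i^\n+b\cdot R_i^\tg,\ \Sigma R_i^\tg).
\]
The foot's own block, as a map from impulse to velocity, becomes the identity. Reactions act only when $u_i^\n=0$, so the friction law becomes
\begin{equation}\label{eq:H}
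dR_i=(1,-H(\sigma_i))\,dP_i,\qquad\sigma_i\in\Sgn u_i^\tg,\qquad H(\sigma):=\frac{\mu\Sigma\sigma}{1-\mu b\cdot\sigma},
\end{equation}
where $P_i$ has been multiplied by the positive density $1-\mu b\cdot\sigma_i$. After changing $\sigma_i$ on a $P_i$-null set, we may assume $\sigma_i\in\Sgn u_i^\tg$ at all times.

The map $H$ is an orientation preserving analytic diffeomorphism from the closed unit ball onto the convex set $\mathcal E=\mu\Sigma\{x:|x|\le1+\mu b\cdot x\}$, an ellipse or an interval. For $|\sigma|=1\ge|\sigma'|$,
\begin{equation}\label{eq:support}
\nu(\sigma)\cdot\big(H(\sigma)-H(\sigma')\big)=\mu\,\frac{1-\sigma\cdot\sigma'}{1-\mu b\cdot\sigma'}\ge0.
\end{equation}
Thus $\nu(\sigma)$ is an outward normal of $\mathcal E$ at $H(\sigma)$. The inequality $\mu<\muc$ says that every sliding direction $\sigma$ points out of $\mathcal E$ at $H(\sigma)$. For $d_i=2$, let $\sigma^\perp$ be the rotation of $\sigma$ by $\pi/2$ and put $H'(\sigma):=DH(\sigma)\sigma^\perp$. This vector is a positive multiple of $\nu(\sigma)^\perp$, so $\mu<\muc$ gives
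\begin{equation}\label{eq:trans}
\sigma^\perp\cdot H'(\sigma)>0\qquad(|\sigma|=1).
\end{equation}

Now suppose that $q_0$ is $(\kappa,\vartheta,c_0)$-regular, and make these substitutions at every foot. The pairs $(\Sigma,b)$ range over a compact set, determined by $\kappa$, $\vartheta$ and $\mu$, on which $\mu<\muc$. Scale block $0$ to have spectrum in $[\kappa^{-1},\kappa]$. With $\xi=(q,\dot q)$, the dynamics near $q_0$ take the form
\begin{equation}\label{eq:nf}
d\xi=\mathcal F(t,\xi)\,dt+\mathcal B(q)\,dR,\qquad du=h(t,\xi)\,dt+\mathcal G(q)\,dR,
\end{equation}
with analytic coefficients, and
\begin{equation}\label{eq:S}
\|\mathcal G(q_0)-S\|\le Cc_0,\qquad S:=\diag(G_{00}(q_0),\Id).
\end{equation}

\subsection{Complementarity}\label{sec:comp}

The two lemmas of this section concern a $(\kappa,\vartheta,c_0)$-regular configuration.

\begin{lemma}\label{le:res}
For each foot, each $N\ge0$ and each $y\in\R^{d_i}$, there is exactly one $w$ with $y\in w+NH(\Sgn w)$. It is a $C$-Lipschitz function of $(y,N)$.
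\end{lemma}

\begin{proof}
Let $\pi$ be the projection onto the unit ball. Pairs $(w,\sigma)$ with $\sigma\in\Sgn w$ correspond bijectively to points $z=w+\sigma$, with $\sigma=\pi z$. For $N=1$ it therefore suffices to show that
\[
\Psi(z):=H(\pi z)+z-\pi z
\]
is a bijection with a $C$-Lipschitz inverse. If $d_i=1$, its derivative is bounded below by $c$.

Let $d_i=2$. Inside the unit disc, $\det D\Psi\ge c$. At $z=r\sigma$ with $r>1$,
\[
\det D\Psi=\frac{\sigma^\perp\cdot H'(\sigma)+r-1}{r}\ge c
\]
by \eqref{eq:trans}. On the circle the two one-sided derivatives differ by a matrix of rank at most one, so all their convex combinations have positive determinant. By the inverse function theorem of \citet{Clarke}, $\Psi$ has a Lipschitz local inverse near every point. It is proper, hence a covering of the plane, hence a bijection. Finally $\|(D\Psi)^{-1}\|\le C$ almost everywhere.

Scaling gives the same Lipschitz constant in $y$ for all $N>0$, and $N=0$ is trivial. If $y=w+NH(\sigma)$, then the same $w$ solves the problem with data $(y+(N'-N)H(\sigma),N')$. This gives the Lipschitz bound in $N$.
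\end{proof}

Let $\mathcal C$ be the set of pairs $(\lambda,w)$ such that, for all $i$,
\[
\lambda_i^\n\ge0,\qquad w_i^\n\ge0,\qquad\lambda_i^\n w_i^\n=0,\qquad\lambda_i^\tg\in-\lambda_i^\n H_i(\Sgn w_i^\tg).
\]
It is invariant under separate positive scalings of $\lambda$ and $w$.

\begin{lemma}\label{le:static}
For every $y$ there is exactly one $(\lambda,w)\in\mathcal C$ with $w=\mathcal G(q_0)\lambda+y$, and it is a Lipschitz function of $y$.
\end{lemma}

\begin{proof}
With $S$ in place of $\mathcal G(q_0)$, the blocks separate. Block $0$ is a strictly convex quadratic program. At a foot, $\lambda_i^\n=\max(-y_i^\n,0)$, and Lemma~\ref{le:res} determines the rest. This gives a $C$-Lipschitz solution map $\lambda_S(y)$. The original problem is $\lambda=\lambda_S\big(y+(\mathcal G(q_0)-S)\lambda\big)$, which is a contraction for small $c_0$ by \eqref{eq:S}.
\end{proof}

Above the threshold, uniqueness already fails at a single impact.

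\begin{theorem}\label{th:sharp}
Let $q_0$ be admissible and let $A(q_0)$ have full row rank. Suppose that a closed foot $i$ satisfies $\mu_i>\muc(G_{ii}^{-1})$ or $\mu_i|G_{ii}^{\tg\n}|\ge G_{ii}^{\n\n}$. Then, for some analytic force and incoming velocity, two distinct motions start at $q_0$.
\end{theorem}

\begin{proof}
We first find an incoming velocity of foot $i$ that admits two impulses. If $\mu|b|\ge1$, work in the variables before substitution. Take $\sigma=b/|b|$, $\lambda=(1,-\mu\sigma)$ and $u_i^-=(0,\sigma)-G_{ii}\lambda$. The normal component of $u_i^-$ is $\mu|b|-1\ge0$, so both $0$ and $\lambda$ are valid impulses.

If $\mu|b|<1$, then by \eqref{eq:nu} some unit $\sigma$ points strictly into $\mathcal E$ at $H(\sigma)$. For small $r>0$ we have $H(\sigma)+r\sigma=H(\sigma')$ with $|\sigma'|<1$. In contact coordinates, the incoming velocity $(-1,H(\sigma'))$ then admits both the sticking outcome $(0,0)$ and the sliding outcome $(0,r\sigma)$.

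Since $A$ is onto, the other closed contacts can be given separating velocities so large that they still separate after either impulse. Take $\Upsilon=k\,Da_i$, with $k$ so large that $\ddot a_i>0$ in free flight from both outcomes. Free flight then extends each outcome to a motion.
\end{proof}

\section{Hybrid Dynamics}\label{sec:dyn}

In Sections~\ref{sec:ref}--\ref{sec:cons}, $q_0$ is $(\kappa,\vartheta,c_0)$-regular and contact coordinates are used. Fix a state $\xi_0$ over $q_0$ with all $u_i^\n\ge0$. Fix also a compact convex coordinate neighborhood $U$ of $\xi_0$ in which no further contact closes.

\subsection{Reference Curves}\label{sec:ref}

Motions will be compared with curves that stay in one contact mode but may solve the dynamics only approximately.

\begin{definition}\label{de:ref}
A \emph{reference} is a Lipschitz curve $\xi^*:[0,T]\to U$ with $\xi^*(0)=\xi_0$, together with a bounded force $\lambda^*$ that is continuous on $(0,T]$. Write $u^*$ for the contact velocity at $\xi^*$, and $\ell_i:=\lambda_i^{*\n}$. Each contact must be of one of two kinds.
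\begin{enumerate}
\item \emph{Unloaded}: $\lambda_i^*=0$ and $u_i^{*\n}\ge0$. We put $k_i=\infty$.
\item \emph{Loaded}: $a_i(q^*)=0$ and $u_i^{*\n}=0$. The load $\ell_i$ is positive and $C^1$ on $(0,T]$, and for some integer $k_i\ge0$,
\[
\ell_i=O(t^{k_i}),\qquad|\dot\ell_i|\le(k_i+1)\,\ell_i/t.
\]
\end{enumerate}
A loaded foot must also have $\lambda_i^{*\tg}=-\ell_iH_i(\sigma_i^*)$ with $\sigma_i^*\in\Sgn u_i^{*\tg}$ Lipschitz. Its speed $s_i=|u_i^{*\tg}|$ must be identically zero, or positive at $0$, or positive and nondecreasing on $(0,T]$.

The \emph{residual} of the reference is $r:=\dot\xi^*-\mathcal F(t,\xi^*)-\mathcal B(q^*)\lambda^*$.
\end{definition}

\subsection{Comparison of Motions}\label{sec:compare}

Fix a reference. Consider a motion on $[\tau,t_1]\subset[0,T]$ that stays in $U$ and has $\xi(\tau)=\xi^*(\tau)$. Define $v$, and measures $\rho$ and $g$ on $(\tau,t_1]$, by
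\begin{equation}\label{eq:dev}
v:=u-u^*,\qquad d\rho:=dR-\lambda^*dt,\qquad dv=S\,d\rho+dg.
\end{equation}
The measure $g$ collects everything except the action of each block on itself. For an integer $\gamma\ge0$ and $t\in(\tau,t_1]$, put
\[
\|\omega\|_{\gamma,t}:=\sup_{\tau<s\le t}s^{-\gamma}|\omega|(\tau,s].
\]

\begin{lemma}\label{le:normal}
For every $\gamma$ and $t$,
\[
\|\rho^\n\|_{\gamma,t}\le C\Big(\|g\|_{\gamma,t}+\sum_{k_i\ge\gamma}\|\ell_i\,dt\|_{\gamma,t}\Big).
\]
\end{lemma}

\begin{lemma}\label{le:tangent}
If $T$ is small enough, depending on the reference, then
\[
|\rho^\tg|(\tau,t]\le C\big(|g|(\tau,t]+|\rho^\n|(\tau,t]\big).
\]
\end{lemma}

The proofs are in Appendices~\ref{app:nor} and~\ref{app:tan}, respectively. The constants do not depend on $\gamma$, on the loads, or on their orders of vanishing. This is why one value of $c_0$ serves for all forces.

\begin{lemma}\label{le:compare}
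If $T$ is small enough, depending on the reference, the following hold.
\begin{enumerate}
\item[(a)] Suppose $\tau>0$ and $r=O(t^{n-1})$, where the integer $n\ge1$ exceeds all finite $k_i$. Then $|\xi(t)-\xi^*(t)|\le C't^n$, with $C'$ independent of $\tau$ and of the motion.
\item[(b)] Suppose $\tau=0$ and $r=0$. Then $\xi=\xi^*$ and $\rho=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Subtract the equations for $\xi$ and $\xi^*$. Since $\lambda^*$ is bounded, Gronwall's inequality gives
\begin{equation}\label{eq:gron}
|\xi(t)-\xi^*(t)|\le C'\Big(|\rho|(\tau,t]+\int_\tau^t|r|\Big).
\end{equation}
By \eqref{eq:nf}, $dg=(\mathcal G(q)-S)\,d\rho+O(|\xi-\xi^*|+|r|)\,dt$. Also $|q(t)-q_0|\le C't$. With \eqref{eq:S} this gives
\[
\|g\|_{\gamma,t}\le(Cc_0+C'T)\|\rho\|_{\gamma,t}+C'\|r\,dt\|_{\gamma,t}.
\]
Combine this with Lemmas~\ref{le:normal} and~\ref{le:tangent}, choosing first $c_0$ and then $T$ small. Whenever its left side is finite,
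\begin{equation}\label{eq:gain}
\|\rho\|_{\gamma,t}\le C'\|r\,dt\|_{\gamma,t}+C\sum_{k_i\ge\gamma}\|\ell_i\,dt\|_{\gamma,t}.
\end{equation}

In case (a) the left side is finite because $\tau>0$. Take $\gamma=n$ and use \eqref{eq:gron}.

In case (b) the left side is finite for $\gamma=0$. If it is finite for some $\gamma$, then \eqref{eq:gain} shows that it is $O(t)$, so it is finite for $\gamma+1$. Hence \eqref{eq:gain} holds for every $\gamma$. Its right side vanishes once $\gamma$ exceeds all finite $k_i$.
\end{proof}

\subsection{Consistency Properties}\label{sec:cons}

It remains to construct a reference with zero residual. Its mode is selected by a formal power series. For a real series write $\hat f\succ0$ if the first nonzero coefficient is positive, and $\hat f\succeq0$ if $\hat f\succ0$ or $\hat f=0$. These are the trending relations of \citet{JBK}.

\begin{lemma}\label{le:formal}
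There are formal power series $\hat\xi,\hat\lambda$ in $t$ that solve $\dot\xi=\mathcal F+\mathcal B\lambda$ with $\hat\xi(0)=\xi_0$, such that every contact is
\begin{enumerate}
\item unloaded, with $\hat\lambda_i=0$ and $\hat u_i^\n\succeq0$, or
\item loaded, with $\hat\lambda_i^\n\succ0$ and $\hat u_i^\n=0$.
\end{enumerate}
A loaded foot has $\hat\lambda_i^\tg=-\hat\lambda_i^\n H_i(\hat\sigma_i)$ with $1-|\hat\sigma_i|^2\succeq0$. It either sticks, with $\hat u_i^\tg=0$, or slides, with $\hat u_i^\tg=t^{l_i}\hat w_i$, $\hat w_i(0)\ne0$ and $\hat\sigma_i=\hat w_i/|\hat w_i|$.
\end{lemma}

See Appendix~\ref{app:formal} for the proof. In space, the equation for the sliding direction is singular at the onset of slip, so convergence of these series cannot be assumed. We use instead the approximation theorem of \citet{Artin}: a formal solution $y(t)$ of finitely many real analytic equations $\phi(t,y)=0$ agrees to any prescribed order with a convergent solution. For general results on realizing formal invariant curves, see \citet{LS}.

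\begin{theorem}\label{th:local}
There is $c_0>0$, depending only on $m$, the $\mu_i$, $\kappa$ and $\vartheta$, with the following property. Under Assumptions~\ref{as:an} and~\ref{as:law}, let $q_0$ be $(\kappa,\vartheta,c_0)$-regular. For every incoming velocity there is a motion from $q_0$ on some interval $[0,T)$, and every motion with the same initial data coincides with it near $0$. On $(0,T)$ this motion is analytic, each contact is always loaded or always unloaded, and each loaded foot always sticks or always slides.
\end{theorem}

\begin{proof}
\emph{The initial impact.} Admissibility gives $u_i^\n(0)\ge0$ at every closed contact. Thus every motion has $(R(\{0\}),u(0))\in\mathcal C$ and $u(0)=\mathcal G(q_0)R(\{0\})+u(0^-)$. By Lemma~\ref{le:static} there is exactly one possible state $\xi_0$ after impact. By Lemma~\ref{le:compare}(b), it suffices to construct a motion from $\xi_0$ that is a reference and has the stated regularity.

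\emph{The equation of the selected mode.} Take the series of Lemma~\ref{le:formal}. Adjoin to $\xi$ a variable $w_i$ for each sliding foot, and call the result $y$. Let $\hat y$ be the corresponding series. Define a force $\Lambda(t,y)$ by the linear conditions
\begin{align*}
\Lambda_i&=0&&\text{(unloaded)},&(\mathcal G\Lambda+h)_i^\n&=0&&\text{(loaded)},\\
\Lambda_i^\tg&=-\Lambda_i^\n H_i(w_i/|w_i|)&&\text{(sliding)},&(\mathcal G\Lambda+h)_i^\tg&=0&&\text{(sticking)}.
\end{align*}
Substitute the conditions on the left into those on the right. At $(0,\hat y(0))$ the resulting matrix is within $Cc_0$ of a principal submatrix of $S$, so it is invertible. Hence $\Lambda$ is analytic near that point and $\hat\lambda=\Lambda(t,\hat y)$. The equations
\begin{equation}\label{eq:mode}
\dot\xi=\mathcal F+\mathcal B\Lambda,\qquad\frac d{dt}(t^{l_i}w_i)=(\mathcal G\Lambda+h)_i^\tg
\end{equation}
have the form $t^l\dot y=Z(t,y)$ with $Z$ analytic, where $l$ is the largest $l_i$, or $0$ if no foot slides. They are solved formally by $\hat y$.

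\emph{An invariant set.} The analytic germs $\phi$ at $(0,\hat y(0))$ with $\phi(t,\hat y(t))=0$ form a finitely generated ideal. It is preserved by the derivation $t^l\partial_t+Z\cdot\partial_y$. Along a nearby solution of \eqref{eq:mode} with $t>0$, its generators therefore satisfy a linear homogeneous differential equation. So their zero set $X$ is locally invariant for $t>0$.

Near $(0,\hat y(0))$, all equalities of the mode hold on $X$. These are $a_i=u_i^\n=0$ at loaded contacts, $u_i^\tg=0$ at sticking feet, and $u_i^\tg=t^{l_i}w_i$ at sliding feet.

The inequalities of the mode concern finitely many analytic functions. These are $a_i$, $u_i^\n$, $\Lambda_i^\n$ and, at a sticking foot, the quadratic form in $\Lambda_i$ that defines the friction cone. Along $\hat y$, each has a series that is $\succeq0$. Those with zero series vanish on $X$. Choose $n_0\ge1$ larger than the orders of all the others, and put $n=n_0+2l+1$.

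By Artin's theorem there is an analytic curve $y^*(t)$ whose graph lies in $X$ and which equals $\hat y$ modulo $t^n$. For small $T$, all the equalities and inequalities hold on
\[
\mathcal N:=\{(t,y)\in X:0<t\le T,\ |y-y^*(t)|\le t^{n_0}\},
\]
and the inequalities with nonzero series are strict. So a solution of \eqref{eq:mode} in $\mathcal N$ is a motion, with $dR=\Lambda\,dt$.

Moreover, any $C^1$ curve in $X$ with
\begin{equation}\label{eq:close}
y-y^*=O(t^{n_0+1}),\qquad\dot y-\dot y^*=O(t^{n_0})
\end{equation}
gives a reference on a short interval, with force $\Lambda(t,y)$. Indeed, let $k_i$ be the order of $\hat\lambda_i^\n$ at a loaded contact. Then $t^{-k_i}\Lambda_i(t,y(t))$ is Lipschitz, and its normal component has a positive limit at $0$. This gives the conditions on $\ell_i$ and $\sigma_i^*$. The speed $t^{l_i}|w_i|$ of a sliding foot is either positive at $0$ or increasing.

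\emph{An exact solution.} In particular $y^*$ gives a reference, with residual $O(t^{n-1})$. For $0<\tau<T$, solve \eqref{eq:mode} forward from $y(\tau)=y^*(\tau)$. While the solution is in $\mathcal N$, Lemma~\ref{le:compare}(a) and the identities $u_i^\tg=t^{l_i}w_i$ give
\[
|y-y^*|\le C't^{n-l}=C't^{n_0+l+1}.
\]
For small $T$, independent of $\tau$, it therefore stays in $\mathcal N$ up to time $T$. As $\tau\to0$, a subsequence converges on compact subsets of $(0,T]$ to a solution in $\mathcal N$ with the same bound. Since $t^l\dot y^*-Z(t,y^*)=O(t^{n-1})$, this solution satisfies \eqref{eq:close}. It is both a motion from $\xi_0$ and a reference with zero residual. It is analytic for $t>0$ because it solves \eqref{eq:mode}.
\end{proof}

\subsection{Zeno}

Call a configuration \emph{regular} if it is $(\kappa,\vartheta,c_0)$-regular for some $\kappa$ and $\vartheta$, with $c_0$ as in Theorem~\ref{th:local}. That theorem prevents changes of mode from accumulating just after a given time. They may still accumulate just before it. The next result passes through such times, by the continuation argument of \citet{Ballard}. We return to the original variables of \eqref{eq:mot}.

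\begin{theorem}\label{th:global}
Under Assumptions~\ref{as:an} and~\ref{as:law}, let $\Omega$ be a relatively open set of admissible configurations, all regular. Every initial state over $\Omega$ has a unique maximal motion in $\Omega$, defined on some $[0,T^*)$.

Suppose also that $(\Q,M)$ is complete and that, on each bounded time interval,
\begin{equation}\label{eq:growth}
|\Upsilon|_{M^{-1}}\le C'\big(1+|\dot q|_M+\operatorname{dist}_M(q(0),q)\big).
\end{equation}
Then either $T^*=\infty$, or $q(t)$ converges to a point outside $\Omega$ as $t\to T^*$.
\end{theorem}

\begin{proof}
If two motions agree before a time $t_0$ in their common domain, they have the same configuration and incoming velocity at $t_0$. By Theorem~\ref{th:local} they agree beyond $t_0$. This proves uniqueness, and the union of all motions is maximal.

Suppose $T^*<\infty$. Reactions do not increase kinetic energy, because $u_i\cdot dR_i=-\mu_i|u_i^\tg|\,dP_i\le0$ and each jump dissipates a further $\frac12|\Delta\dot q|_M^2$. By \eqref{eq:growth} and Gronwall's inequality the speed is bounded on $[0,T^*)$. By completeness $q(t)$ has a limit $\bar q$.

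Suppose $\bar q\in\Omega$. Since $A(\bar q)$ has full row rank, there is a smooth vector field $Y$ near $\bar q$ with $A_iY=(1,0)$ for all contacts closed at $\bar q$. Near $T^*$, \eqref{eq:mot} gives
\[
\sum_idP_i=d(Y^\top M\dot q)+O(1)\,dt.
\]
Hence the $P_i$ are finite up to $T^*$. So $\dot q$ has bounded variation and a left limit there. Theorem~\ref{th:local} extends the motion, contradicting maximality.
\end{proof}

\subsection{Light Limbs}\label{sec:limbs}

Consider a body carrying several limbs. Split the velocity into the body velocity and the joint velocities. Multiplying all limb masses by $\epsilon>0$ gives
\[
M_\epsilon=\begin{bmatrix}M_{\mathrm b}&0\\0&0\end{bmatrix}+\epsilon\begin{bmatrix}D&N\\N^\top&L\end{bmatrix},\qquad L=\diag(L_1,L_2,\dots),
\]
where $M_{\mathrm b}$ is the inertia of the body and $L_i$ is the joint inertia of limb $i$.

\begin{assumption}[Nonsingular Limbs]\label{as:limb}
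Each limb carries one foot, whose Jacobian with respect to the joints of that limb is $J_i$. It does not depend on the joints of other limbs. All remaining contacts are frictionless contacts of the body. On a relatively open set $\Omega$ of admissible configurations, and in suitable frames:
\begin{enumerate}
\item the matrices $M_{\mathrm b}^{\pm1}$, $L^{\pm1}$, $D$, $N$ and $A$ are uniformly bounded;
\item the matrix $J_i$ of each closed foot, and the matrix $B_0$ of normals of the closed body contacts, have full row rank with uniformly bounded right inverses.
\end{enumerate}
\end{assumption}

The \emph{critical coefficient of limb $i$} is
\[
\bar\mu_i:=\inf\big\{\muc\big((J_iL_i^{-1}J_i^\top)^{-1}\big):q\in\Omega,\ a_i(q)=0\big\}.
\]

\begin{theorem}\label{th:limbs}
Let Assumptions~\ref{as:an}--\ref{as:limb} hold.
\begin{enumerate}
\item[(a)] Suppose $\mu_i<\bar\mu_i$ for every foot. There is $\epsilon_0>0$, independent of the force, such that every configuration in $\Omega$ is regular for $0<\epsilon<\epsilon_0$. Hence, for every analytic force, each initial state over $\Omega$ has a unique maximal motion in $\Omega$, and Theorems~\ref{th:local} and~\ref{th:global} apply to it.
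\item[(b)] Suppose $\mu_i>\bar\mu_i$ for some foot. For every sufficiently small $\epsilon>0$, some analytic force and initial state over $\Omega$ admit two distinct motions.
\end{enumerate}
\end{theorem}

\begin{proof}
Block inversion gives
\[
M_\epsilon^{-1}=\begin{bmatrix}0&0\\0&\epsilon^{-1}L^{-1}\end{bmatrix}
+\begin{bmatrix}\Id\\-L^{-1}N^\top\end{bmatrix}\big(M_{\mathrm b}+\epsilon(D-NL^{-1}N^\top)\big)^{-1}\begin{bmatrix}\Id&-NL^{-1}\end{bmatrix}.
\]
Therefore, uniformly on $\Omega$,
\[
G_{ii}=\epsilon^{-1}J_iL_i^{-1}J_i^\top+O(1)\ \text{ for a foot},\qquad G_{00}=B_0M_{\mathrm b}^{-1}B_0^\top+O(\epsilon),
\]
and all other blocks are $O(1)$. The diagonal blocks have uniformly bounded condition numbers, and the coupling in Definition~\ref{de:reg} is $O(\sqrt\epsilon)$.

The function $1/\muc$ is continuous and invariant under scaling. In case (a) there are thus $\kappa$ and $\vartheta<1$ for which conditions 1 and 2 of Definition~\ref{de:reg} hold on $\Omega$ for all small $\epsilon$. These determine $c_0$, and condition 3 holds after decreasing $\epsilon$. In case (b), some fixed $q_0\in\Omega$ with $a_i(q_0)=0$ has $\mu_i>\muc(G_{ii}^{-1})$ for all small $\epsilon$, and Theorem~\ref{th:sharp} applies.
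\end{proof}

\section{Discussion}\label{sec:disc}

\subsection{The Size of the Threshold}

Let $K$ have condition number $\chi$. By the Kantorovich inequality, the angle between a vector $x$ and $Kx$ has cosine at least $2\sqrt\chi/(1+\chi)$. Taking $x=(0,\sigma)$ in \eqref{eq:muc} gives
\begin{equation}\label{eq:kant}
\muc(K)\ge\frac{2\sqrt\chi}{\chi-1}.
\end{equation}
This bound does not involve the orientation of the ground. If the mass of a limb is concentrated at its foot, then $\chi$ is close to $1$ and large friction coefficients are permitted.

\subsection{A Single Contact}

With one contact the coupling condition is vacuous. Theorems~\ref{th:sharp} and~\ref{th:global} give the following.

\begin{corollary}\label{co:one}
Under Assumptions~\ref{as:an} and~\ref{as:law}, consider a mechanism whose only contact is a foot, with $A$ of full row rank wherever it is closed. If $\mu<\muc(G^{-1})$ at every such configuration, each initial state has a unique maximal motion. If $\mu>\muc(G^{-1})$ at one of them, uniqueness fails for some analytic force and initial state.
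\end{corollary}

As an example, take a thin uniform rod in space, with $\Q=\R^3\times S^2$. One end can touch a rough plane, and the rest of the rod is unconstrained. If $e$ is the direction of the rod, then $K=G^{-1}$ is proportional to $\Id+3ee^\top$. Thus $\chi=4$, and \eqref{eq:kant} gives $\muc\ge4/3$. At inclination $\varphi\in(0,\pi/2)$, the Painlev\'e coefficient is
\[
\frac{G^{\n\n}}{|G^{\tg\n}|}=\frac{1+3\cos^2\varphi}{3\sin\varphi\cos\varphi},
\]
which equals $4/3$ at $\tan\varphi=2$. By Corollary~\ref{co:one} and the second alternative in Theorem~\ref{th:sharp}, the rod has unique motions for all analytic forces and initial states if and only if $\mu<4/3$. Under gravity these motions exist for all time.

The rod also shows that the two coefficients can differ at a given configuration. If $\cos^2\varphi>1/3$, then $\muc=2/(\sqrt3\sin\varphi)$, which is strictly below the Painlev\'e coefficient.

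\subsection{The Base Assumptions}

The constants $c_0$ and $\epsilon_0$ come from compactness arguments and are not computed. The limbs have positive mass, and no claim is made about a limit of the motions as $\epsilon\to0$. The borderline case $\mu_i=\bar\mu_i$ is not decided.

The hypotheses exclude redundant contacts, a stance limb at a kinematic singularity, and a second contact or joint stop on a stance limb. The impact law also matters. Restitution is not covered, and the nonuniqueness in Theorem~\ref{th:sharp} is nonuniqueness for Moreau's law. Finally, uniqueness does not imply continuous dependence on the initial state, which can fail at simultaneous impacts even without friction \citep{Ballard}.

\section{Conclusion}\label{sec:concl}

For analytic robots with plastic impacts, point feet and sufficiently light nonsingular limbs, determinism under Coulomb friction can be checked one limb at a time by formula \eqref{eq:muc}. Below the threshold, kinetic friction and transitions from sliding to sticking can be retained, and the contact mode exists and persists without being postulated. Above it, some initial state has two motions. An explicit value of $c_0$ would turn this criterion into a certificate for a given machine.

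\appendix
\section*{Appendix}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Proof of Lemma~\ref{le:tangent}}\label{app:tan}

Fix a foot and omit its index. In this appendix $u$, $u^*$ and $v$ denote its tangential components. If the foot is unloaded, \eqref{eq:H} gives $|\rho^\tg|\le C|\rho^\n|$. Otherwise put
\[
p:=\ell\,\big(H(\sigma)-H(\sigma^*)\big),\qquad df:=dg^\tg-H(\sigma)\,d\rho^\n.
\]
Then $d\rho^\tg=-p\,dt-H(\sigma)\,d\rho^\n$ and $dv=-p\,dt+df$. It suffices to prove
\begin{equation}\label{eq:goal}
\int_\tau^t|p|\le C|f|(\tau,t].
\end{equation}
Note that $|v(t)|\le\int_\tau^t|p|+|f|(\tau,t]$. Consequently a term $C'\int_\tau^t|v|$ on the right of \eqref{eq:goal} can be absorbed when $T$ is small.

We use two standard facts. The derivative of a function of bounded variation vanishes almost everywhere on each level set. Composition with a Lipschitz function multiplies the variation of the singular part by at most the Lipschitz constant. Thus \eqref{eq:goal} follows if a nonnegative Lipschitz function $W$ of $u$ or $v$ vanishes at time $\tau$ and satisfies
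\begin{equation}\label{eq:lyap}
\dot W\le-c|p|+C|\dot f|\quad\text{almost everywhere}.
\end{equation}

If $d_i=1$, then $H$ is increasing and $pv\ge0$, so $W=|v|$ works. If $s(0)>0$, then $|\sigma-\sigma^*|\le2|v|/s$ gives $|p|\le C'|v|$, which is absorbed. So let $d_i=2$. Either the reference sticks, with $s=0$, or it slides, with $u^*=s\sigma^*$, $|\sigma^*|=1$ and $\dot s\ge0$.

The possible triples $(\Sigma,b,\sigma^*)$ form a compact set. We show that each of its points has a neighborhood on which \eqref{eq:goal} holds with a single constant. A finite cover then gives a uniform constant, since a reference stays in one member of the cover for a short time. Write $H_0$ and $\sigma_0$ for the data at the chosen point, and put
\[
F_0(\sigma):=H_0(\sigma_0)-H_0(\sigma).
\]
Unit vectors are written $\sigma=(\cos\theta,\sin\theta)$. We construct functions $|u|\exp\int\omega(\theta)\,d\theta$, whose gradients are positive multiples of $\sigma+\omega\sigma^\perp$.

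\subsubsection{The case $|\sigma_0|<1$}

Choose the neighborhood so that $|\sigma^*|<1$ on it. Then $u^*=0$. By uniqueness in Lemma~\ref{le:res}, $F_0(\sigma)$ does not lie on the ray $[0,\infty)\sigma$. Hence
\begin{equation}\label{eq:omega}
(\sigma+\omega\sigma^\perp)\cdot F_0(\sigma)<0
\end{equation}
has a solution $\omega$ for each $\theta$. The inequality is open and convex, so a partition of unity gives a continuous periodic solution.

We need a solution with mean zero. If $\sigma$ is an eigenvector of $\Sigma_0$, then $\sigma^\perp\cdot F_0(\sigma)=\sigma^\perp\cdot H_0(\sigma_0)$, which changes sign with $\sigma$. So $\sigma^\perp\cdot F_0(\sigma)$ vanishes at some angle $\theta_1$, and is $O(|\theta-\theta_1|)$. For small $\delta>0$, inequality \eqref{eq:omega} therefore survives adding to $\omega$ any continuous function bounded in absolute value by $\delta/|\theta-\theta_1|$. This bound is not integrable, so the added function can have any prescribed integral. We use it to make the mean zero.

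Now $W(u)=|u|\exp\int_0^\theta\omega$ is Lipschitz on the plane and $C^1$ away from $0$. On a small neighborhood of the chosen point,
\[
\nabla W(\sigma)\cdot\big(H(\sigma^*)-H(\sigma)\big)\le-c.
\]
This gives \eqref{eq:lyap} where $u\ne0$. Almost everywhere on $\{u=0\}$ we have $\dot W=0$ and $p=\dot f$, so \eqref{eq:lyap} holds there too.

\subsubsection{The case $|\sigma_0|=1$}

Choose axes with $\sigma_0=e_1$. For $0<\theta<2\pi$, the segment from $e_1$ to $F_0(\sigma)$ misses the ray $[0,\infty)\sigma$. Otherwise $H_0(e_1)+r'e_1=H_0(\sigma)+r\sigma$ for some $r,r'\ge0$, contradicting Lemma~\ref{le:res}. By strict separation, there is $\omega$ satisfying both \eqref{eq:omega} and
\[
(\sigma+\omega\sigma^\perp)\cdot e_1<0.
\]
For $\theta$ near $0$ or $2\pi$, take instead $\omega=\cot\theta$, so that $\sigma+\omega\sigma^\perp=e_2/\sin\theta$. This vector is orthogonal to $e_1$ and satisfies \eqref{eq:omega} by \eqref{eq:trans}.

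Join these choices by a partition of unity and set $W_0(u)=|u|\exp\int_\pi^\theta\omega$. This function extends by zero to the ray $[0,\infty)e_1$. It is Lipschitz, it is $C^1$ off the ray, and it equals a positive multiple of $|u_2|$ in a thin sector on each side of the ray. Off the ray,
\begin{equation}\label{eq:W0}
\nabla W_0\cdot e_1\le0,\qquad\nabla W_0(\sigma)\cdot F_0(\sigma)\le-2c|\sigma-e_1|.
\end{equation}

By \eqref{eq:trans} and the implicit function theorem, near the chosen point we can write
\[
H(\sigma^*)=H(e)-\alpha e,\qquad|e|=1,
\]
where $(e,\alpha)$ is close to $(e_1,0)$ and depends smoothly on the data. By \eqref{eq:support}, $\alpha\ge0$. If the reference slides, then $e=\sigma^*$ and $\alpha=0$.

Let $O(t)$ be the rotation taking $e(t)$ to $e_1$, which is Lipschitz in $t$. Put $\tilde u=Ou=se_1+Ov$ and $\tilde\sigma=O\sigma$. Then
\begin{equation}\label{eq:rot}
d\tilde u=(\dot s-\ell\alpha)e_1\,dt+\ell F_t(\tilde\sigma)\,dt+d\tilde f,
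\end{equation}
where
\[
F_t(\tilde\sigma):=O\big(H(e)-H(O^\top\tilde\sigma)\big),\qquad d\tilde f:=O\,df+\dot Ov\,dt.
\]
The term $\dot Ov$ can be absorbed, so it suffices to prove \eqref{eq:lyap} for a function of $\tilde u$, with $\tilde f$ in place of $f$. The difference $F_t-F_0$ vanishes at $e_1$, and is small in $C^1$ on a small neighborhood of the chosen point. Hence, for unit $\tilde\sigma\ne e_1$,
\begin{equation}\label{eq:Ft}
\nabla W_0\cdot F_t(\tilde\sigma)\le-c|\tilde\sigma-e_1|,\qquad|p|\le C\ell\,(|\tilde\sigma-e_1|+\alpha).
\end{equation}

Almost everywhere on $\{u=0\}$, \eqref{eq:rot} gives $|p-\dot se|=|\dot{\tilde f}|$. Apply Lemma~\ref{le:res}, with $N=\ell$, to the two data $\ell H(\sigma)$ and $\dot se+\ell H(\sigma^*)$. Their solutions are $0$ and $\dot se$, so $\dot s\le C|p-\dot se|$. Thus $|p|\le C|\dot{\tilde f}|$, and \eqref{eq:lyap} holds on this set. It remains to treat $u\ne0$.

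If the reference slides, take $W=W_0(\tilde u)$. Off the ray, \eqref{eq:lyap} follows from \eqref{eq:W0}, \eqref{eq:Ft} and $\dot s\ge0$. On the open ray $p=0$, and $\dot W=0$ almost everywhere.

If the reference sticks, take $W=W_0(\tilde u)+\eta|\tilde u|$ with $\eta>0$ small. In the thin sectors $\nabla W_0\cdot e_1=0$. There, and almost everywhere on the open ray,
\[
\dot W\le\ell\big(-(c-C\eta)|\tilde\sigma-e_1|-\eta\alpha/2\big)+C|\dot{\tilde f}|.
\]
Outside the sectors $|\tilde\sigma-e_1|$ is bounded below, so $\dot W\le\ell(-c+C\eta+C\alpha)+C|\dot{\tilde f}|$. Fix $\eta$ small and shrink the neighborhood so that $\alpha$ is small. Both inequalities then give \eqref{eq:lyap}. \qed

\subsection{Proof of Lemma~\ref{le:normal}}\label{app:nor}

\subsubsection{Constant loads}

We first show that frictionless contacts under constant loads settle with bounded total variation, uniformly in the loads. The induction over subsystems is similar in spirit to the proof of absolute convergence for products of projections by \citet{GT}.

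\begin{lemma}\label{le:settle}
Let $S$ be a symmetric $n\times n$ matrix with spectrum in $[\kappa^{-1},\kappa]$, and let $\ell\in(0,\infty)^n$ be constant. Let $x:[t_0,t_1]\to[0,\infty)^n$ be the integral of a right continuous function $v$ of bounded variation. Suppose that $dv=S\,d\omega+df$ for finite measures $\omega,f$, and that $d\omega_j=-\ell_j\,dt$ outside the set $\{x_j=v_j=0\}$. Put $E=\frac12v^\top S^{-1}v+\ell\cdot x$. Then
\[
|\omega|(t_0,t_1]\le C_n\big(\sqrt{E(t_0)}+|f|(t_0,t_1]\big),
\]
where $C_n$ depends only on $n$ and $\kappa$.
\end{lemma}

\begin{proof}
Use induction on $n$, with $C_0=0$ and $C_n$ nondecreasing. Since $v_j\,d\omega_j=-\ell_jv_j\,dt$,
\begin{equation}\label{eq:en}
E(t)-E(s)=\int_{(s,t]}v^\top S^{-1}df-\frac12\sum_{(s,t]}\Delta v^\top S^{-1}\Delta v.
\end{equation}
For $W=\sqrt E$ this gives $\sup_{[s,t]}W\le W(s)+C|f|(s,t]$. So $W-C|f|(t_0,\cdot\,]$ is nonincreasing. The measure $\beta:=|dW|+|f|$ therefore has mass at most $C(W(t_0)+|f|(t_0,t_1])$.

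\emph{Weights.} Order the loads decreasingly and put $\delta=(2\kappa^2\sqrt n)^{-1}$. Define
\[
w_1=1,\qquad w_{j+1}=w_j\max(\ell_{j+1}/\ell_j,\delta).
\]
Let $L$ be a nonempty set of indices with least element $k$. For $j\in L$, the ratios $w_j/w_k$ and $\ell_j/\ell_k$ are either equal or both at most $\delta$. The matrix $S^L:=((S^{-1})_{LL})^{-1}$ has spectrum in $[\kappa^{-1},\kappa]$. Hence
\begin{equation}\label{eq:weights}
w_L^\top S^L\ell_L\ge w_k(\kappa^{-1}-\delta\kappa\sqrt n)\,|\ell_L|\ge c_1|\ell_L|,\qquad c_1:=\frac{\delta^n}{2\kappa}.
\end{equation}

\emph{Claim.} There are $K,\eta>0$, depending only on $n$ and $\kappa$, such that
\[
|\omega|(s,s']\ge KW(s)>0\quad\Longrightarrow\quad\beta(s,s']\ge\eta W(s).
\]

Fix $K$ and suppose that no $\eta$ works. Scaling $x,\ell,\omega,f$ by a common factor gives a sequence of systems with $W(s)=1$, $|\omega|(s,s']\ge K$ and $\beta(s,s']\to0$. Then $E\to1$ uniformly on $[s,s']$. By \eqref{eq:en} the jumps of $v$, and hence the atoms of $\omega$, tend uniformly to zero. We may assume that $S$ and $w$ converge.

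For $r\in[0,K]$ let $t(r)$ be the first time at which $|\omega|(s,t]\ge r$. Then $|\omega|(s,t(r)]=r+o(1)$ uniformly. Note that $|d(\ell_jx_j)|=|v_j|\,d|\omega_j|$. Along a subsequence, the functions
\[
\omega(s,t(r)],\qquad v(t(r)),\qquad\ell_jx_j(t(r))
\]
therefore converge uniformly to Lipschitz functions $\bar\omega$, $\bar v$ and $\bar V_j$ of $r$. They have energy $1$ and satisfy $\bar v'=S\bar\omega'$.

For almost every $r$, these functions are differentiable and $\bar v_j'(r)=0$ whenever $\bar v_j(r)=0$. Fix such an $r$. Let $J=\{j:\bar v_j(r)=\bar V_j(r)=0\}$. Its complement $L$ is nonempty because the energy is $1$. Take $h>0$ small and $I=(t(r),t(r+h)]$. Far along the sequence, $(v_j,x_j)\ne0$ throughout $I$ for every $j\in L$. So $d\omega_L=-\ell_L\,dt$ on $I$, and $|\omega_L|(I)=|\omega_L(I)|$.

Apply the induction hypothesis to $dv_J=S_{JJ}\,d\omega_J+(S_{JL}\,d\omega_L+df_J)$. Its initial energy tends to zero, so
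\[
|\omega_J|(I)\le\kappa C_{n-1}|\omega_L(I)|+o(1).
\]
Since $|\omega|(I)\to h$, passing to the limit and then letting $h\to0$ gives
\[
|\bar\omega_L'(r)|\ge c_2:=(1+\kappa C_{n-1})^{-1}.
\]
The same limits in \eqref{eq:weights} give $w_L^\top S^L\bar\omega_L'\le-c_1|\bar\omega_L'|$. Finally, $\bar v_J'=0$ implies $\bar v_L'=S^L\bar\omega_L'$. Thus $(w\cdot\bar v)'\le-c_1c_2$ almost everywhere on $[0,K]$. But $|w\cdot\bar v|\le\sqrt{2\kappa n}$. This is impossible if $K>2\sqrt{2\kappa n}/(c_1c_2)$, which proves the claim.

\emph{Summation.} Add to $\beta$ an atom of mass $W(t_1)$ at $t_1$; its mass obeys a bound of the same form. For each rational $s\in(t_0,t_1)$ with $W(s)>0$, let $s'$ be the first time at which $|\omega|(s,s']\ge KW(s)$, or $t_1$ if there is none. In either case $W(s)\le C\beta(s,s']$. We have $|\omega|(s,s')\le KW(s)$, and the atom of $\omega$ at $s'$ is at most $C(W(s'^-)+W(s')+|f|\{s'\})$. Hence
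\[
|\omega|(s,s']\le C\beta(s,s'].
\]
These countably many intervals cover $\{t:W(t^-)>0\}$. Any finite family of intervals has a subfamily with the same union that covers no point more than twice. So the $|\omega|$-measure of this set is at most $C\beta(t_0,t_1]$.

On the remaining set $v(t^-)=0$. The nonatomic part of $dv$ vanishes on a level set \citep[Prop.~3.92]{AFP}, and at an atom in this set $|\Delta v|=|v(t)|\le C|\Delta W|$. Thus $|\omega|\le C\beta$ there as well.
\end{proof}

\subsubsection{Varying loads}

We now prove Lemma~\ref{le:normal}. The matrix $S$ in \eqref{eq:dev} does not couple normal and tangential components. We keep only the normal ones and omit the superscript. Put $x_i=a_i(q)$. Call contact $i$ \emph{heavy} if $k_i<\gamma$, and \emph{light} otherwise. Define
\[
E_\gamma:=\tfrac12v^\top S^{-1}v+\sum_{\text{heavy}}\ell_ix_i,\qquad
Y_\gamma(t):=\|g\|_{\gamma,t}+\sum_{\text{light}}\|\ell_i\,dt\|_{\gamma,t}.
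\]
We may assume that $Y_\gamma(t)<\infty$.

\emph{Energy.} A heavy contact has $v_i\,d\rho_i=-\ell_i\dot x_i\,dt$ and $|\dot\ell_i|\le\gamma\ell_i/t$. A light contact has
\[
v_i\,d\rho_i=-u_i^*\,dP_i-v_i\ell_i\,dt\le|v|\,\ell_i\,dt.
\]
Since $E_\gamma(\tau)=0$, it follows that for $s\le t$,
\[
E_\gamma(s)\le\int_\tau^s\frac{\gamma E_\gamma(s')}{s'}\,ds'+Cs^\gamma Y_\gamma(t)\sup_{[\tau,s]}\sqrt{E_\gamma}.
\]
If $B:=\sup_{\tau<s\le t}s^{-\gamma}\sqrt{E_\gamma(s)}$ is finite, this gives $B^2\le\frac12B^2+CBY_\gamma(t)$. Therefore
\begin{equation}\label{eq:Eb}
\sqrt{E_\gamma(s)}\le Cs^\gamma Y_\gamma(t)\qquad(s\le t).
\end{equation}

Finiteness of $B$ is clear if $\tau>0$ or $\gamma=0$. Otherwise use induction on $\gamma$. Finiteness of $Y_\gamma$ implies $Y_{\gamma-1}(s)=O(s)$. So \eqref{eq:Eb} for $\gamma-1$, taken with $t=s$, gives $E_{\gamma-1}(s)=O(s^{2\gamma})$. In particular $x_i=O(s^{\gamma+1})$ at loaded contacts. The additional terms in $E_\gamma$ are the $\ell_ix_i$ with $k_i=\gamma-1$, and these are also $O(s^{2\gamma})$. Thus \eqref{eq:Eb} always holds.

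\emph{Light contacts.} We have $\rho(\tau,s]=S^{-1}(v(s)-g(\tau,s])$. Since $P_i\ge0$, a light contact satisfies
\begin{equation}\label{eq:light}
|\rho_i|(\tau,s]\le\rho_i(\tau,s]+2\int_\tau^s\ell_i\le Cs^\gamma Y_\gamma(t).
\end{equation}

\emph{Heavy contacts.} There are none if $\gamma=0$. Otherwise fix a small $\delta>0$ and put
\[
s_j=\max(\tau,se^{-j\delta/\gamma}),\qquad I_j=(s_{j+1},s_j].
\]
On $I_j$ each heavy load is within a factor $e^\delta$ of $\bar\ell_i:=\ell_i(s_{j+1})$. Apply Lemma~\ref{le:settle} to the heavy components, with loads $\bar\ell_i$ and $d\omega_i=(\bar\ell_i/\ell_i)\,d\rho_i$. All other terms go into $f$. This gives
\[
|\rho_{\rm heavy}|(I_j)\le C\Big(\sqrt{E_\gamma(s_{j+1})}+\delta\,|\rho_{\rm heavy}|(I_j)+|\rho_{\rm light}|(I_j)+|g|(I_j)\Big).
\]
Choose $\delta$ so that $C\delta\le\frac12$, and sum over $j$. By \eqref{eq:Eb} and $E_\gamma(\tau)=0$,
\[
\sum_j\sqrt{E_\gamma(s_{j+1})}\le Cs^\gamma Y_\gamma(t)\sum_je^{-j\delta},
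\]
and the last sum does not depend on $\gamma$. Together with \eqref{eq:light}, this proves the lemma. \qed

\subsection{Proof of Lemma~\ref{le:formal}}\label{app:formal}

Parametrize $\mathcal C$ as follows. For each contact, given $z=(z^\n,z^\tg)$, put $N=\max(z^\n,0)$ and let $\pi_N$ be the projection onto the ball of radius $N$. Define
\[
\Pi(z):=\big(N,\ -NH(\pi_Nz^\tg/N)\big),\qquad V(z):=\big(N-z^\n,\ z^\tg-\pi_Nz^\tg\big),
\]
with $\Pi=0$ when $N=0$. The map $(N,x)\mapsto(N,NH(x/N))$ is homogeneous of degree one and bi-Lipschitz on the cone $|x|\le N$. Hence $z\mapsto(\Pi(z),V(z))$ is a bi-Lipschitz bijection onto $\mathcal C$. By Lemma~\ref{le:static} and scaling,
\[
\Phi_k:=k^{-1}\mathcal G(q_0)\Pi-V
\]
is a bi-Lipschitz bijection for every $k\ge1$.

If $z(t)$ is a polynomial, then $\Pi(z(t))$ and $V(z(t))$ agree with convergent power series for small $t\ge0$. Indeed, $z^\n$ and $N^2-|z^\tg|^2$ have constant sign for small $t>0$. Unless $N\equiv0$, the argument of $H$ is either $z^\tg/N$, a bounded ratio of analytic functions, or $z^\tg/|z^\tg|$. Both extend analytically to $t=0$.

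Let $z_0$ be the parameter of $(0,u_0)\in\mathcal C$, where $u_0$ is the contact velocity at $\xi_0$. For a polynomial $z$ with $z(0)=z_0$, put $\lambda=\Pi(z)/t$. Solve $\dot\xi=\mathcal F+\mathcal B\lambda$ from $\xi_0$, and call $u-V(z)$ the \emph{defect}. For $z\equiv z_0$ the defect is $O(t)$.

Suppose that the defect is $t^ky+O(t^{k+1})$. Replacing $z$ by $z+t^k\zeta$ changes $\lambda$ at order $t^{k-1}$. Integrating \eqref{eq:nf} shows that the defect changes by
\begin{equation}\label{eq:change}
\Phi_k(z+t^k\zeta)-\Phi_k(z)+O(t^{k+1}).
\end{equation}
The vectors
\[
t^{-k}\Big(\Phi_k^{-1}\big(\Phi_k(z(t))-t^ky\big)-z(t)\Big)
\]
are bounded as $t\to0^+$. Choose $\zeta$ to be their limit along some sequence. Since $\Phi_k$ is Lipschitz, \eqref{eq:change} divided by $t^k$ tends to $-y$ along that sequence. Since \eqref{eq:change} is a convergent power series, its coefficient of $t^k$ is $-y$. The new defect is thus $O(t^{k+1})$.

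Repeating this step stabilizes every coefficient of $\xi$, $\lambda$ and $V(z)$. The limits $\hat\xi,\hat\lambda$ solve the dynamics formally, and $V(z)$ tends to $\hat u$. At each stage $(\lambda,V(z))\in\mathcal C$ for small $t>0$. Identities and weak sign conditions pass to the limit, so
\[
\hat\lambda_i^\n\succeq0,\qquad\hat u_i^\n\succeq0,\qquad\hat\lambda_i^\n\hat u_i^\n=0.
\]
If $\hat\lambda_i^\n=0$, the bound $|\lambda_i^\tg|\le C\lambda_i^\n$ gives $\hat\lambda_i=0$. Otherwise the order of $\lambda_i^\n$ stabilizes. The coefficients of $\sigma_i=H_i^{-1}(-\lambda_i^\tg/\lambda_i^\n)$ then stabilize as well, and define $\hat\sigma_i$ with $1-|\hat\sigma_i|^2\succeq0$. If also $\hat u_i^\tg\ne0$, then $\sigma_i=V_i^\tg/|V_i^\tg|$ at all late stages, so $\hat\sigma_i=\hat w_i/|\hat w_i|$. \qed

\end{document}
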